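\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Cp}{{\mathbb C}_+}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}

\begin{document}

\title{The Optimal Spectrum of Oscillating Systems with One Input: Inverse Problem, Riesz Bases, and Polynomial Turnpike}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the linear-quadratic problem with energy cost for a system of undamped oscillators driven by one scalar control. The frequencies are distinct and have no finite accumulation point, the input coefficients are nonzero and square summable, and no gap condition is imposed.
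We prove that the eigenvalues of the optimal closed loop, counted with multiplicity, determine the system, and we characterize the sequences that occur.
The eigenvectors of the optimal costate dynamics form a Riesz basis if and only if these eigenvalues are hyperbolically separated and have Seip density less than one.
A polynomial turnpike estimate in the energy norm, for a specified dense set of initial states, holds if and only if the eigenvalues approach the imaginary axis at most polynomially fast. The rate of approach determines the turnpike exponent up to a factor two, and this factor is sharp.
The proofs identify the eigenvalues with the critical points of a Herglotz function.
\end{abstract}

\section{Introduction}
For an infinite-dimensional system, the position of the eigenvalues usually says little about the decay of solutions. The standard remedy is to show that the eigenvectors form a Riesz basis. For Hamiltonian operators of linear-quadratic problems, such bases were related to Riccati equations in~\cite{KZ,Wyss}. They are commonly constructed by perturbation arguments, which require gaps in the open-loop spectrum and give sufficient conditions. Our aim is to replace these arguments by necessary and sufficient conditions for conservative systems with one input.

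The motivation comes from turnpike theory. Under exponential stabilizability and detectability, optimal trajectories stay exponentially close to an optimal steady state away from the ends of the time interval~\cite{PZ,TZZ}. Han and Zuazua~\cite{HZ} obtained slow decay and an averaged turnpike under weaker assumptions. Zuyev and Tr\'elat~\cite{ZT} gave a pointwise polynomial estimate, in a weak norm, for infinitely many oscillators satisfying gap and summability conditions. They single out the Riesz basis property as a main obstacle, and they attribute the polynomial rate to the approach of the eigenvalues to the imaginary axis. They also ask about systems without a gap, estimates in the energy norm, and the role of resolvent growth. In finite dimension, Est\'evez and Yakubovich~\cite{EY} located the same eigenvalues in terms of the gaps and the input coefficients.

We study the systems of~\cite{ZT} without their gap and summability conditions, keeping only the square summability of the input vector $b$. We answer three questions.
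\begin{enumerate}
\item \emph{Which spectra are optimal?} A system is determined by its optimal closed-loop eigenvalues with their multiplicities. A sequence occurs exactly when an explicit linear extremal problem has a finite value, and that value is $\|b\|^2$ (Theorem~\ref{thm_inverse}).
\item \emph{When is there a Riesz basis?} For the eigenvectors of the optimal costate dynamics, this happens exactly when the eigenvalues are hyperbolically separated and have density less than one (Theorem~\ref{thm_Riesz}). The systems with this property are thereby completely classified (Corollary~\ref{cor_class}).
\item \emph{Do the eigenvalues decide the turnpike property?} They do, even without a basis. The closed-loop resolvent on the imaginary axis grows at most quadratically in the inverse distance to the spectrum. If the real parts of the eigenvalues $\sigma$ are of order $-|\sigma|^{-\alpha}$, the supremum of the turnpike exponents lies in $[\frac1{2\alpha},\frac1\alpha]$, and every value in this interval occurs (Theorem~\ref{thm_turnpike}). The estimate covers state, costate and control in the energy norm, for all targets and a dense set of initial states.
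\end{enumerate}

The starting observation is that the characteristic equation of~\cite{ZT,EY} reads $m'(z)=0$, where $m$ maps the upper half-plane into itself. Critical points of such maps have a well-developed theory, on which we draw. Heins~\cite{Heins} proved that finitely many of them can be prescribed; see~\cite{SW} for a formulation in terms of partial fractions. Our comparison principle is a version of the Ahlfors--Nehari--Heins lemma. Kraus~\cite{Kraus} identified critical sets with the zero sets of a weighted Bergman space, and we use her construction of a metric of negative curvature. The density condition is that of Seip's interpolation theorem~\cite{Seip}, and the equivalence with uniform minimality parallels~\cite{SS}. Ivrii and Nicolau~\cite{IN} showed that this density condition governs lower bounds for the hyperbolic derivative of maximal Blaschke products. The equivalence (c)$\Leftrightarrow$(d) in Theorem~\ref{thm_Riesz} is essentially their result; we include a proof because we need uniform constants. To our knowledge, the inverse theorem for infinite systems, the basis criterion and the quadratic resolvent bound are new.

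Section~\ref{sec_modal} introduces the problems and states the results, and Section~\ref{sec_proof} contains the proofs. Section~\ref{sec_appl} applies them to systems with two branches of frequencies and to a rotating beam.

\section{Oscillating systems and their optimal spectra}\label{sec_modal}
By a \emph{plant} we mean a finite or countable system
\begin{equation}\label{cs}
\dot x_k(t)=i\omega_kx_k(t)+b_ku(t),\qquad u(t)\in\C,
\end{equation}
whose parameters satisfy
\begin{equation}\label{A}
\begin{gathered}
b_k>0,\qquad \|b\|^2=\sum_kb_k^2<\infty,\\
\text{the $\omega_k\in\R$ are distinct and have no finite accumulation point.}
\end{gathered}\tag{$A$}
\end{equation}
Positivity of the nonzero numbers $b_k$ only fixes the phases of the coordinates. We write~\eqref{cs} as $\dot x=Ax+bu$ in $H=\ell^2$. Let $H_1=D(A)$ carry the graph norm $\|\cdot\|_1$, and let $H_{-1}$ be its dual with respect to $H$. A plant is encoded by the measure $\mu=\sum_kb_k^2\delta_{\omega_k}$. We identify $H$ with $L^2(\mu)$ through $x_k=b_kf(\omega_k)$. Then $A$ is multiplication by $i\omega$, $b$ is the constant function $1$, and $b^*f=\int f\,d\mu$.

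The real oscillators $\dot\xi_k=\omega_k\eta_k$, $\dot\eta_k=-\omega_k\xi_k+b_ku$ of~\cite{ZT} take the form~\eqref{cs} in the coordinates $(\eta_k\pm i\xi_k)/\sqrt2$. They correspond to even measures $\mu$ with no atom at $0$, and we call such plants \emph{real}.

Fix a target $(\bar x,\bar u)\in H\times\C$.

\begin{problem}{\em (Static problem)}\label{pb_stat}
Minimize $\|x-\bar x\|^2+|u-\bar u|^2$ subject to $Ax+bu=0$.
\end{problem}

\begin{problem}{\em (Dynamic problem)}\label{pb_dyn}
Minimize $\int_0^T(\|x(t)-\bar x\|^2+|u(t)-\bar u|^2)\,dt$ over the solutions of~\eqref{cs} with $u\in L^2(0,T)$ and $x(0)=x^0$.
\end{problem}

The solution of Problem~\ref{pb_dyn} is characterized by $u=\bar u+b^*\Lambda$, where $\dot\Lambda=A\Lambda+x-\bar x$ and $\Lambda(T)=0$. The solution $(\hat x,\hat u)$ of Problem~\ref{pb_stat} and its multiplier $\hat\Lambda$ form the stationary solution of the same differential equations. The deviations $X=x-\hat x$, $Y=\Lambda-\hat\Lambda$ therefore solve
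\begin{equation}\label{var}
\frac{d}{dt}\begin{pmatrix}X\\Y\end{pmatrix}={\cal A}\begin{pmatrix}X\\Y\end{pmatrix},\qquad
{\cal A}=\begin{pmatrix}A&bb^*\\I&A\end{pmatrix}.
\end{equation}
Let $Q$ be the bounded nonnegative operator defined by
\begin{equation}\label{Qdef}
\langle Qf,f\rangle=\min\Bigl\{\int_0^\infty(\|X\|^2+|b^*Y|^2)\,dt\ \Big|\ \dot Y=AY+X,\ Y(0)=f\Bigr\},
\end{equation}
and put $L=A-Q$. As we recall in Section~\ref{sec_spectrum}, $\cal A$ is invertible, so that $\hat x,\hat\Lambda\in H_1$, and $(-Qe^{tL}f,e^{tL}f)$ is a decaying solution of~\eqref{var} for each $f\in H$. Thus $L$ is the optimal closed-loop generator written in the costate variable. The usual Riccati operator corresponds to $Q^{-1}$, which is unbounded for infinite plants.

Write $z=s+iy$ for points of the upper half-plane $\Cp$, and set
\begin{equation}\label{mdef}
m(z)=z+\int\frac{d\mu(\omega)}{\omega-z},\qquad v=\Im m .
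\end{equation}
The \emph{optimal spectrum} of the plant is the sequence $Z=(z_j)$, $z_j=s_j+iy_j$, of zeros of $m'$ in $\Cp$, repeated according to multiplicity. The eigenvalues of $L$ are the numbers $\sigma_j=iz_j$, so $y_j=-\Re\sigma_j$ are the modal decay rates. The corresponding eigenvector is $(\omega-z_j)^{-2}$, and $\psi_j$ denotes its normalization in $H$. The stable eigenvectors of $\cal A$ are $(-Q\psi_j,\psi_j)$.

Call a sequence in $\Cp$ \emph{locally finite} if it is nonempty and each bounded subset of $\C$ contains finitely many of its terms. Optimal spectra have this property. For such a sequence, let ${\cal R}(Z)$ be the complex linear span of the functions $(\omega-z)^{-l}$, where $z\in Z$ has multiplicity $n$ and $2\le l\le n+1$. Put
\begin{equation}\label{Mdef}
M(Z)=\sup\Bigl\{-\lim_{\omega\to\infty}\omega^2\,\Re r(\omega)\ \Big|\ r\in{\cal R}(Z),\ \Re r\le1\text{ on }\R\Bigr\}.
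\end{equation}

\begin{theorem}\label{thm_inverse}
A locally finite sequence $Z\subset\Cp$ is the optimal spectrum of a plant if and only if $M(Z)<\infty$. The measure $\mu$ of this plant is unique, and $\|b\|^2=M(Z)$. For every locally finite $Z$,
\begin{equation}\label{Mbounds}
\sum_jy_j^2\le M(Z)\le\Bigl(\sum_jy_j\Bigr)^2.
\end{equation}
The plant is real if and only if $Z$ is invariant under $z\mapsto-\bar z$ and has an even number of terms on the imaginary axis.
\end{theorem}

In particular, every locally finite sequence with summable decay rates is an optimal spectrum, whatever its multiplicities. So is every nonempty subsequence of an optimal spectrum.

Let $\rho(z,\zeta)=|z-\zeta|/|z-\bar\zeta|$. The sequence $Z$ is \emph{separated} if $\inf_{j\ne k}\rho(z_j,z_k)>0$. Its upper Seip density is
$$
D^+(Z)=\limsup_{r\to1}\ \sup_{z\in\Cp}\ \frac1{\log\frac1{1-r}}\sum_{1/2<\rho(z,z_j)<r}\log\frac1{\rho(z,z_j)} .
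$$

\begin{theorem}\label{thm_Riesz}
For a plant satisfying~\eqref{A}, the following are equivalent:
\begin{enumerate}
\item[(a)] $H$ has a Riesz basis of eigenvectors of $L$;
\item[(b)] the $z_j$ are distinct and $\inf_j{\rm dist}(\psi_j,{\rm span}\{\psi_k\,|\,k\ne j\})>0$;
\item[(c)] $\kappa:=\inf_j\,y_j^2|m''(z_j)|/v(z_j)>0$;
\item[(d)] $Z$ is separated and $D^+(Z)<1$.
\end{enumerate}
In this case the Riesz constants of $(\psi_j)$ depend only on $\kappa$.
\end{theorem}

\begin{corollary}\label{cor_class}
The map $\mu\mapsto Z$ is a bijection from the plants satisfying {\rm(a)} onto the locally finite separated sequences with $D^+(Z)<1$ and $\sum_jy_j^2<\infty$.
\end{corollary}

We say that a plant has the \emph{turnpike property} $(T_\beta)$, $\beta>0$, if there is a constant $C$ such that, for all $T\ge1$, all targets, and all $x^0=\hat x-Qf$ with $f\in H_1$,
\begin{multline}\label{turnpike}
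\|x(t)-\hat x\|+\|\Lambda(t)-\hat\Lambda\|+|u(t)-\hat u|\\
\le C\Bigl(\frac{\|f\|_1}{(t+1)^\beta}+\frac{\|\hat\Lambda\|_1}{(T-t+1)^\beta}\Bigr),\qquad t\in[0,T].
\end{multline}
These initial states are dense in $H$. Proposition~\ref{prop_decay} below gives an equivalent formulation that does not involve $Q$. We compare $(T_\beta)$ with the spectral condition
\begin{equation}
\inf_j\,(1+|\sigma_j|)^\alpha\,|\Re\sigma_j|>0.\tag{$S_\alpha$}
\end{equation}

\begin{theorem}\label{thm_turnpike}
Assume~\eqref{A}, let $\alpha>0$, and put $d(s)={\rm dist}(s,Z)$ for $s\in\R$.
\begin{enumerate}
\item[1)] With an absolute constant $C_0$,
\begin{equation}\label{resolvent}
\frac1{d(s)}\le\|(is-L)^{-1}\|\le C_0\Bigl(\frac1{d(s)}+\frac{\|b\|}{d(s)^2}\Bigr).
\end{equation}
If $D^+(Z)<1$, then $\|(is-L)^{-1}\|\le C/d(s)$ with $C$ independent of $s$.
\item[2)] One has $(T_{1/\alpha})\Rightarrow(S_\alpha)\Rightarrow(T_{1/(2\alpha)})$. If $D^+(Z)<1$, then $(S_\alpha)\Leftrightarrow(T_{1/\alpha})$.
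\item[3)] For each $\beta\in[\frac1{2\alpha},\frac1\alpha]$ there is a real infinite plant with $|\Re\sigma_j|\asymp|\sigma_j|^{-\alpha}$ that satisfies $(T_\beta)$ and does not satisfy $(T_{\beta'})$ for any $\beta'>\beta$.
\end{enumerate}
\end{theorem}

\section{Proofs of Theorems~\ref{thm_inverse}--\ref{thm_turnpike}}\label{sec_proof}
Below, $B(z,r)$ is an open Euclidean disc, $d^2z$ is area measure, and $v_j=v(z_j)$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Analysis of the spectrum}\label{sec_spectrum}
The choice $X=-Y$ has finite cost in~\eqref{Qdef}. By standard linear-quadratic theory~\cite[Section~6.2]{CZ}, the operator $Q$ therefore exists and satisfies
\begin{equation}\label{ARE}
\langle Af,Qg\rangle+\langle Qf,Ag\rangle+b^*f\,\overline{b^*g}=\langle Qf,Qg\rangle,\qquad f,g\in H_1.
\end{equation}
Hence $Q$ is bounded on $H_1$, and $QA-AQ+bb^*=Q^2$ there. If $Qf=0$, then $b^*e^{tA}f=0$ for $t\ge0$, and $f=0$ by~\eqref{A}. So $QH_1$ is dense. Taking for $f=g$ the $k$th coordinate vector of $\ell^2$ in~\eqref{ARE} gives $\|Qf\|=b_k$. Thus $Q$ is a Hilbert--Schmidt operator, with
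\begin{equation}\label{HS}
{\rm tr}\,Q^2=\|b\|^2 .
\end{equation}
Equation~\eqref{ARE} also yields
\begin{align}
\|(is-L)f\|^2&=\|(is-A)f\|^2+|b^*f|^2,&&f\in H_1,\ s\in\R,\label{Hautus}\\
(\sigma-A-Q)(\sigma-L)f&=(\sigma-A)^2f-bb^*f,&&f\in D(A^2),\ \sigma\in\C.\label{factor}
\end{align}
The operator $L$ generates a contraction semigroup and has compact resolvent. By~\eqref{Hautus} it has no imaginary eigenvalue. In the variables $Y$ and $\Phi=X+QY$, system~\eqref{var} becomes
\begin{equation}\label{triangular}
\dot Y=LY+\Phi,\qquad\dot\Phi=-L^*\Phi .
\end{equation}
In particular, $\cal A$ is invertible.

\begin{lemma}\label{lem_spectrum}
The eigenvalues of $L$ are the numbers $iz$, $z\in Z$, and the corresponding eigenspace is spanned by $e_z=(\omega-z)^{-2}$. The eigenvalue $iz$ is algebraically simple if and only if $m''(z)\ne0$. The generalized eigenvectors are complete in $H$, and $e^{tL}\to0$ strongly as $t\to\infty$.
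\end{lemma}
\begin{proof}
Let $z\in\Cp$ and $\sigma=iz$. Then $\sigma-A-Q$ is invertible, because $\Re\sigma<0$ and $Q\ge0$. Also, $(\sigma-L)g\in H_1$ implies $g\in D(A^2)$. The right-hand side of~\eqref{factor} is $N f:=-(\omega-z)^2f-\int f\,d\mu$. Every element of $\ker N$ is a multiple of $e_z$, and $Ne_z=-m'(z)b$. This proves the first assertion.

Differentiating $(iz-L)e_z=-m'(z)(iz-A-Q)^{-1}b$ at a point $z\in Z$, we get
$$
(\sigma-L)\partial_ze_z+ie_z=-m''(z)(\sigma-A-Q)^{-1}b .
$$
If $m''(z)=0$, this exhibits a Jordan chain. If $m''(z)\neq0$ and $e_z$ belongs to the range of $\sigma-L$, then $Ng=b$ for some $g$. So $g=-(1+b^*g)e_z$, and $b^*e_z=-1$ gives $b^*g=1+b^*g$, which is impossible.

By Keldysh's theorem~\cite[Theorem~V.10.1]{GK}, a Hilbert--Schmidt perturbation of a self-adjoint operator with compact resolvent has a complete system of generalized eigenvectors. This applies to $-iL$. Strong stability follows because $\|e^{tL}\|\le1$.
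\end{proof}

\subsection{A comparison principle}
For any finite positive measure $\mu$ on $\R$, define $m$ and $v$ by~\eqref{mdef} and put
$$
\vartheta=\frac{y|m'|}{v}\in[0,1],\qquad w=-\log\vartheta\ge0 .
$$
The function $\vartheta$ is the hyperbolic derivative of $m$. It is unchanged when $m$ is followed by an automorphism of $\Cp$. We have
\begin{equation}\label{mbounds}
|m'-1|\le\frac vy-1=\int\frac{d\mu}{|\omega-z|^2}\le\frac{\mu(\R)}{y^2},\qquad\lim_{y\to\infty}y^2w(iy)=2\mu(\R).
\end{equation}
Since $\Delta\log v=-|m'|^2/v^2$, away from the zeros of $m'$ the function $w$ solves
\begin{equation}\label{Liouville}
y^2\Delta w=1-e^{-2w}.
\end{equation}
If $\mu$ is a plant, then $w$ tends to $0$ at every point of $\R$. Indeed, near such a point $m$ or $-1/m$ is analytic and real on $\R$, with positive derivative.

We shall use the following consequence of the Poisson formula for a half-disc. If $U\ge0$ is subharmonic in $\Cp\cap B(s,2R)$ and tends to $0$ on $[s-R,s+R]$, then
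\begin{equation}\label{halfdisc}
U(\zeta)\le\frac{C\,\Im\zeta}{R}\int_0^\pi U(s+Re^{i\theta})\sin\theta\,d\theta,\qquad|\zeta-s|\le R/2 .
\end{equation}

\begin{lemma}\label{lem_comparison}
Let $w$ be associated with a plant.
\begin{enumerate}
\item[1)] If $U$ is subharmonic in $\Cp$ and $0\le U\le w$, then $U=0$.
\item[2)] Let $W\ge0$ be continuous outside a closed discrete subset $E\supset Z$ of $\Cp$, and let $y^2\Delta W\le1-e^{-2W}$ in $\Cp\setminus E$ in the sense of distributions. If $w-W$ is bounded above near each point of $Z$, then $w\le W$.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $y>0$, the function $m'(\cdot+iy)$ is bounded and analytic in $\Cp$. So $\log|m'(iR+iy)|$ is at most the Poisson integral of $\log|m'(s+iy)|$ at $iR$. Together with $\log(v/y)\le v/y-1$, this gives
$$
\int_\R w(s+iy)\frac{R^2\,ds}{s^2+R^2}\le\frac{\pi\|b\|^2}{y}-\pi R\log|m'(iR+iy)| .
$$
The last term is $O(1/R)$ by~\eqref{mbounds}. Hence $y\int_\R w(s+iy)\,ds\le\pi\|b\|^2$. Averaging~\eqref{halfdisc}, with centre $0$, over radii in $[R,2R]$, we obtain for large $R$
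$$
U(\zeta)\le\frac{C\,\Im\zeta}{R^4}\int_{\Cp\cap B(0,2R)}w\,y\,d^2z\le\frac{C\|b\|^2\,\Im\zeta}{R^3}.
$$
Letting $R\to\infty$ proves 1).

For 2), equation~\eqref{Liouville} gives $\Delta(w-W)\ge0$ where $w>W$. So $U=(w-W)^+$ is subharmonic off $E$. It is locally bounded, hence extends subharmonically to $\Cp$, and 1) applies.
\end{proof}

The next lemma builds a comparison function by averaging the points of $Z$, as is done for interpolation problems in~\cite{BO}.

\begin{lemma}\label{lem_density}
If a plant satisfies $D^+(Z)<1$, there are $r<1$ and $C$ such that
\begin{equation}\label{wdensity}
w(z)\le C+\sum_{\rho(z,z_j)<r}\log\frac1{\rho(z,z_j)},\qquad z\in\Cp,
\end{equation}
and the sum has at most $C$ terms. The constants can be chosen the same for all plants whose optimal spectra are subsequences of one sequence of density less than $1$.
\end{lemma}
\begin{proof}
Let $dA_h=4(1-|\zeta|^2)^{-2}d^2\zeta$ be the hyperbolic area in the unit disc; it corresponds to $y^{-2}d^2z$ in $\Cp$. Put $\varphi(t)=I_r^{-1}\log(1/t)$ for $\frac12<t<r$ and $\varphi(t)=0$ otherwise, where $I_r$ is chosen so that $\int\varphi(|\zeta|)\,dA_h=2\pi$. Then $I_r\sim\log\frac1{1-r}$ as $r\to1$. We can therefore fix $r$ and $\varepsilon\in(0,1)$ such that
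\begin{equation}\label{density_r}
\sum_j\varphi(\rho(z,z_j))\le1-\varepsilon,\qquad z\in\Cp .
\end{equation}
This inequality passes to subsequences. It bounds the number of terms of $Z$ in each annulus $\frac12<\rho(z,\cdot)<r$, and hence, by a covering, in each ball $\rho(z,\cdot)<r$.

Set $g(t)=\frac1{2\pi}\int\log^+(|\zeta|/t)\,\varphi(|\zeta|)\,dA_h$. Then $0\le g(t)\le\log(1/t)$, $g(t)=0$ for $t\ge r$, and $g(t)-\log(1/t)$ is constant for $t\le\frac12$. Moreover, $\Delta g(|\zeta|)=\varphi\,dA_h-2\pi\delta_0$. By~\eqref{density_r}, the function
$$
W=\tfrac12\log(1/\varepsilon)+\sum_jg(\rho(\cdot,z_j))
$$
satisfies $y^2\Delta W\le1-\varepsilon\le1-e^{-2W}$ off $Z$. It has the same logarithmic singularities as $w$. Lemma~\ref{lem_comparison} gives $w\le W$.
\end{proof}

\subsection{Resolvent estimates}\label{sec_resolvent}
Let $n$ be a holomorphic self-map of $\Cp$, with Herglotz representation $\Im n(z)=ay+y\int|\omega-z|^{-2}d\nu(\omega)$. Push the measure $|\omega-z|^{-2}d\nu$ to the unit circle by the map $\omega\mapsto\xi=(\omega-\bar z)/(\omega-z)$, add the mass $a$ at $\xi=1$, and normalize. The resulting probability measure $\pi_z$ satisfies
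\begin{equation}\label{moments}
\int\xi\,d\pi_z=\frac{y\,n'(z)}{\Im n(z)},\qquad\int\xi^2\,d\pi_z=\frac{y\,(n'(z)+iy\,n''(z))}{\Im n(z)} .
\end{equation}

\begin{lemma}\label{lem_h}
For a plant, put $h(s)=\|(is-L)^{-1}\|^{-1}$. Then $h(s)$ is the least $t>0$ such that $m(s+t)=m(s-t)$ in $\R\cup\{\infty\}$. There is a point $\zeta\in\Cp$ with $|\zeta-s|=h(s)$ and $w(\zeta)\ge\frac12\log2$.
\end{lemma}
\begin{proof}
By~\eqref{Hautus}, $h(s)^2$ is the least eigenvalue of $(\omega-s)^2+bb^*$. The equation for an eigenvalue $t^2>0$ is $((\omega-s)^2-t^2)f=-\int f\,d\mu$. If neither of $s\pm t$ is a frequency, it has a nonzero solution exactly when
$$
0=1+\int\frac{d\mu}{(\omega-s)^2-t^2}=\frac{m(s+t)-m(s-t)}{2t}.
$$
If one of $s\pm t$ is a frequency, the equation forces $\int f\,d\mu=0$ and $f=0$ off $\{s\pm t\}$. A nonzero solution then exists exactly when both are frequencies. This proves the first claim.

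Compose $m$ on both sides with automorphisms of $\Cp$ so that the semicircle $|\zeta-s|=h(s)$ becomes the imaginary axis and the new map $n$ has poles at $0$ and $\infty$. Then $V(y)=\Im n(iy)$ tends to $\infty$ as $y\to0$ and as $y\to\infty$. At a point $y$ where $V$ is minimal, $V'=\Re n'=0$ and $V''=\Re(in'')\ge0$. By~\eqref{moments},
$$
\int\Re\xi\,d\pi_{iy}=0,\qquad\int\bigl(1-2(\Im\xi)^2\bigr)\,d\pi_{iy}\ge0 .
$$
The hyperbolic derivative at this point is thus $|\int\Im\xi\,d\pi_{iy}|\le1/\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_turnpike}, part 1)]
The lower bound in~\eqref{resolvent} follows from Lemma~\ref{lem_spectrum}. Fix $s$, and put $d=d(s)$ and $R=\max\{2\|b\|,d\}$. We claim that
\begin{equation}\label{wsemi}
w(\zeta)\le CR/\eta\qquad\text{for }\zeta=s'+i\eta\in\Cp,\quad|\zeta-s|=d/2 .
\end{equation}
In the disc $B(s'+iR,R)$ we have $|z-s'|^2<2Ry$ and $|z-s'|<2R$. By~\eqref{mbounds}, the function $F(z)=(z-s')^4m'(z)/(17R^4)$ satisfies $|F|\le1$ in this disc, and $|F(s'+iR)|\ge3/68$. So $\phi=-\log|F|$ is nonnegative and superharmonic there. It is harmonic in the smaller disc $B(\zeta,\eta)$, which lies in $B(s,d)$ and thus misses $Z$. Harnack's inequality gives $\phi\ge\phi(\zeta)/3$ in $B(\zeta,\eta/2)$. The circle through $\zeta$ centred at $s'+iR$ has an arc of length $\eta$ in $B(\zeta,\eta/2)$. The mean value inequality on this circle gives
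$$
\log\frac{68}3\ge\phi(s'+iR)\ge\frac{\eta}{2\pi R}\,\frac{\phi(\zeta)}3 .
$$
Finally, $-\log|m'(\zeta)|\le\phi(\zeta)$, and $\log(v(\zeta)/\eta)\le\log(1+\|b\|^2/\eta^2)\le R/\eta$. This proves~\eqref{wsemi}.

The function $w$ is subharmonic in $\Cp\cap B(s,d)$. By~\eqref{halfdisc} and~\eqref{wsemi}, $w(\zeta)\le CR\,\Im\zeta/d^2$ for $|\zeta-s|\le d/4$. Lemma~\ref{lem_h} shows that either $h(s)>d/4$ or $\frac12\log2\le CR\,h(s)/d^2$. This is~\eqref{resolvent}.

On the semicircle $|\zeta-s|=d/2$ we have $|\zeta-z_j|\ge\Im\zeta$, and so $\rho(\zeta,z_j)\ge1/3$ for all $j$. If $D^+(Z)<1$, Lemma~\ref{lem_density} therefore replaces~\eqref{wsemi} by $w(\zeta)\le C$. The same argument then gives $h(s)\ge cd$.
\end{proof}

\subsection{The inverse problem}
\begin{proof}[Proof of Theorem~\ref{thm_inverse}]
\emph{Step 1: duality.} Call a finite positive measure $\nu$ on $\R$ \emph{feasible} if the derivative of its function~\eqref{mdef} vanishes on $Z$ with at least the given multiplicities. Equivalently,
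$$
\int r\,d\nu=-\lim_{\omega\to\infty}\omega^2r(\omega)\qquad\text{for all }r\in{\cal R}(Z).
$$
Every feasible measure thus has mass at least $M(Z)$.

Conversely, let $M(Z)<\infty$. On the subspace $\Re{\cal R}(Z)$ of the real space $C_0(\R)$, the functional $\phi\mapsto-\lim\omega^2\phi(\omega)$ is dominated by the sublinear functional $\phi\mapsto M(Z)\sup\phi$. Its Hahn--Banach extension is positive and has norm at most $M(Z)$. So there is a feasible measure of mass $M(Z)$.

\emph{Step 2: necessity and uniqueness.} Let a plant $\mu$ have optimal spectrum $Z$. It is feasible, so $M(Z)\le\|b\|^2$. If $\nu$ is any feasible measure, Lemma~\ref{lem_comparison} gives $w_\mu\le w_\nu$, and~\eqref{mbounds} gives $\mu(\R)\le\nu(\R)$. Hence $\|b\|^2=M(Z)$.

If $\nu$ is a second plant with the same optimal spectrum, then $w_\mu=w_\nu$. Local branches of $m_\mu\circ m_\nu^{-1}$ are then holomorphic hyperbolic isometries, so $m_\mu=\gamma\circ m_\nu$ for an automorphism $\gamma$ of $\Cp$. Both functions equal $iy+o(1)$ at $iy$ as $y\to\infty$. Hence $\gamma$ is the identity, and $\mu=\nu$.

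\emph{Step 3: finite sequences.} By Heins' theorem~\cite{Heins} (see also~\cite{Kraus,SW}), any $n$ points of the unit disc, with repetitions allowed, are exactly the critical points in the disc of some Blaschke product of degree $n+1$. In the half-plane we obtain a real rational self-map of $\Cp$ with critical sequence $Z$. After composition with an automorphism it equals $z+O(1/z)$ at infinity. Its partial fraction expansion then has the form~\eqref{mdef} for a plant with $n$ frequencies.

Taking determinants in~\eqref{factor} gives $\det(iz-A-Q)\det(iz-L)=m'(z)\det(iz-A)^2$. So the $iz_j$ are the eigenvalues of $L$ with their algebraic multiplicities. In an orthonormal basis in which $L$ is triangular, the diagonal entries of $Q=-\frac12(L+L^*)$ are the $y_j$. Thus $\sum y_j^2\le{\rm tr}\,Q^2\le({\rm tr}\,Q)^2=(\sum y_j)^2$. By~\eqref{HS} and Step 2, this is~\eqref{Mbounds}.

\emph{Step 4: infinite sequences.} Let $Z_n$ consist of the first $n$ terms of $Z$, and let $\mu_n$ be its plant. By~\eqref{Mdef}, $M(Z)=\sup_nM(Z_n)$, so~\eqref{Mbounds} holds for $Z$.

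Suppose that $M(Z)<\infty$. A subsequence of $(\mu_n)$ converges weakly$^*$ in $C_0(\R)^*$ to a finite positive measure $\mu$, and $m_n'\to m'$ locally uniformly in $\Cp$. Since $m'\not\equiv0$, Hurwitz's theorem shows that the zero sequence of $m'$ is exactly $Z$.

It remains to show that $\mu$ is discrete. Let $\omega<\omega'$ be two frequencies of $\mu_n$, with midpoint $s$. Lemma~\ref{lem_h} and~\eqref{resolvent} give
$$
\frac{2}{\omega'-\omega}\le C_0\Bigl(\frac1{{\rm dist}(s,Z)}+\frac{M(Z)^{1/2}}{{\rm dist}(s,Z)^2}\Bigr).
$$
The right-hand side is locally bounded in $s$ and independent of $n$. So the number of atoms of $\mu_n$ in any bounded interval is bounded uniformly in $n$. Hence $\mu$ is a plant.

\emph{Step 5: real plants.} Reflecting $\mu$ replaces $Z$ by $-\bar Z$. By uniqueness, $\mu$ is even if and only if $Z=-\bar Z$. In that case $m'(iy)$ is real and tends to $1$ as $y\to\infty$. As $y\to0$, it tends to $-\infty$ if $0$ is an atom, and to $m'(0)>0$ otherwise. Counting its zeros finishes the proof.
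\end{proof}

\subsection{Characterization of the Riesz basis property}
Write $e_j=(\omega-z_j)^{-2}$. Differentiate the identity
\begin{equation}\label{kernel}
1+\int\frac{d\mu}{(\omega-z)(\omega-\bar\zeta)}=\frac{m(z)-\overline{m(\zeta)}}{z-\bar\zeta}
\end{equation}
in $z$ and in $\bar\zeta$. Since $m'=0$ on $Z$, we get
\begin{equation}\label{Gram}
\langle e_j,e_k\rangle=-2\,\frac{m(z_j)-\overline{m(z_k)}}{(z_j-\bar z_k)^3},\qquad\|e_j\|^2=\frac{v_j}{2y_j^3}.
\end{equation}
In Lemmas~\ref{lem_discs}--\ref{lem_lower} we assume condition (c) of Theorem~\ref{thm_Riesz}, and all constants depend only on $\kappa$.

\begin{lemma}\label{lem_discs}
There is $\delta\in(0,\frac1{100})$ such that the discs $2B_j=B(z_j,2\delta y_j)$ are disjoint. Moreover,
\begin{equation}\label{area}
\int_{B(z,y/4)}\vartheta^2\,d^2\zeta\ge cy^2,\qquad z\in\Cp,
\end{equation}
and condition {\rm(d)} holds.
\end{lemma}
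\begin{proof}
Put $f_j(\zeta)=(y_j/v_j)\,m'(z_j+y_j\zeta)$. From $\vartheta\le1$ and Harnack's inequality, $|f_j|\le6$ for $|\zeta|\le\frac12$. Also $f_j(0)=0$ and $|f_j'(0)|\ge\kappa$. Hence $|f_j(\zeta)|\ge\kappa|\zeta|/2$ for $|\zeta|\le4\delta$, with $\delta$ depending only on $\kappa$. It follows that the discs $2B_j$ are disjoint, so $Z$ is separated, and that
\begin{equation}\label{wlocal}
w(z)\le C+\log\frac{y_j}{|z-z_j|}\quad\text{in }2B_j .
\end{equation}
Let $B_j=B(z_j,\delta y_j)$. By~\eqref{wlocal} there is $K=K(\kappa)>0$ with $w<K$ on every $\partial B_j$. The function equal to $(w-K)^+$ off $\bigcup B_j$, and to $0$ on $\bigcup B_j$, is subharmonic. By Lemma~\ref{lem_comparison}, $w\le K$ off $\bigcup B_j$.

If $B_j$ meets $B(z,y/8)$, then the annulus $2B_j\setminus B_j$ lies in $B(z,y/4)$ and has larger area than $B_j$. So $B(z,y/4)\setminus\bigcup B_j$ has at least half the area of $B(z,y/8)$. This gives~\eqref{area}.

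To estimate the density, fix $z$ and map $\Cp$ conformally onto the unit disc, sending $z$ to $0$. There $\Delta w=(1-\vartheta^2)\,dA_h-2\pi\sum_j\delta_{\zeta_j}$, where $|\zeta_j|=\rho(z,z_j)$. The mean of $w$ on $|\zeta|=\frac12$ is at most $C$ by the bounds above, and its mean on $|\zeta|=r$ is nonnegative. With $G(\zeta)=\log^+(r/\max\{|\zeta|,\frac12\})$, Jensen's formula gives
$$
\sum_jG(\zeta_j)\le C+\frac1{2\pi}\int G\,(1-\vartheta^2)\,dA_h .
$$
Here $\frac1{2\pi}\int G\,dA_h=\log\frac1{1-r}+O(1)$. In the region $1-|\zeta|\ge2(1-r)$ we have $G\asymp1-|\zeta|$. Applying~\eqref{area} to a maximal family of disjoint hyperbolic balls of radius $1$ in this region, we get $\int G\vartheta^2dA_h\ge c\log\frac1{1-r}-C$.

By separation, there are $O(1/(1-r))$ points with $\frac12<|\zeta_j|<r$. For each of them, $\log(1/|\zeta_j|)-G(\zeta_j)=\log(1/r)$. Hence $D^+(Z)\le1-c$.
\end{proof}

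\begin{lemma}\label{lem_upper}
For every $f\in H$, $\sum_j|\int f\psi_j\,d\mu|^2\le C\|f\|^2$.
\end{lemma}
\begin{proof}
Let $p(z)=y\int|\omega-z|^{-2}f\,d\mu$ and $q=p/v$. Both $p$ and $v$ are harmonic, so $\Delta(v|q|^2)=2v|\nabla q|^2$. Consequently
$$
U(z)=y\int\frac{|f|^2d\mu}{|\omega-z|^2}-v|q|^2
$$
is superharmonic. It is nonnegative by the Cauchy--Schwarz inequality. So it dominates the Green potential of $-\Delta U$, and
$$
\frac{\|f\|^2}{R}\ge U(iR)\ge\frac1\pi\int_{\Cp}\log\frac1{\rho(iR,z)}\;v|\nabla q|^2\,d^2z .
$$
Multiplying by $R$ and using Fatou's lemma, we get $\int yv|\nabla q|^2d^2z\le\frac\pi2\|f\|^2$.

Let $q_j$ be the mean of $q$ over $B_j$. Since $\nabla v(z_j)=0$,
$$
\int fe_j\,d\mu=2i\,\partial_zp(z_j)=2i\,\partial_z(p-q_jv)(z_j).
$$
The interior estimate for the harmonic function $p-q_jv=v(q-q_j)$ and Poincar\'e's inequality give
$$
\Bigl|\int fe_j\,d\mu\Bigr|^2\le\frac{Cv_j^2}{y_j^4}\int_{B_j}|q-q_j|^2d^2z\le\frac{Cv_j}{y_j^3}\int_{B_j}yv|\nabla q|^2d^2z .
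$$
Divide by $\|e_j\|^2$ and sum over the disjoint discs $B_j$.
\end{proof}

\begin{lemma}\label{lem_decay}
Put $\tau_j(z)=y_j/|z-\bar z_j|$. There is $\varepsilon\in(0,\frac12]$ such that, for all $z$ and $j$,
\begin{equation}\label{Schur}
\sum_k\Bigl(\frac y{y_k}\Bigr)^{\varepsilon}\tau_k^4\le C,\qquad
\int_{\Cp}\Bigl(\frac y{y_j}\Bigr)^{1-\varepsilon}\tau_j^4\Bigl(\frac v{v_j}\Bigr)^{1/2}\frac{d^2z}{y^2}\le C .
\end{equation}
\end{lemma}
\begin{proof}
Since the $B_k$ are disjoint, for any $\varepsilon\in(0,\frac12]$ the sum is at most
$$
Cy^\varepsilon\int_{\Cp}\frac{(\Im\zeta)^{2-\varepsilon}}{|z-\bar\zeta|^4}\,d^2\zeta\le Cy^\varepsilon\int_0^\infty\frac{\eta^{2-\varepsilon}\,d\eta}{(y+\eta)^3}=C(\varepsilon).
$$

For the integral, rescale so that $z_j=i$ and $v_j=1$. We only use that $v$ is positive and harmonic and that $\vartheta=y|\nabla v|/v$ satisfies~\eqref{area}, and these properties are preserved. The function $U=\sqrt v$ satisfies $-\Delta U=U\vartheta^2/(4y^2)$. Let $U_y=U(\cdot+iy)$, and let $(P_t)$ be the Poisson semigroup on $\R$.

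In the half-plane $\{\Im\zeta>y\}$, $U$ dominates the Poisson integral of $U_y$ plus the Green potential of $-\Delta U$. At the point $s+2iy$ this potential is at least $c\,U(s+2iy)$, by~\eqref{area} on $B(s+2iy,y/2)$ and Harnack's inequality. Thus
$$
P_yU_y\le(1-c)\,U_{2y}.
$$
The quantity $J(y)=(P_{2-y}U_y)(0)$ therefore satisfies $J(y)\le(1-c)J(2y)$ for $y\le\frac12$. Also $J(y)\le U(2i)\le\sqrt2$ for $y\le1$. Hence, for some $\varepsilon\in(0,\frac12]$,
$$
\int_\R\frac{\sqrt{v(s+iy)}}{1+s^2}\,ds\le Cy^{2\varepsilon},\qquad0<y\le1 .
$$
The integral in~\eqref{Schur} equals $\int y^{-1-\varepsilon}\sqrt v\,|z+i|^{-4}d^2z$, and the last estimate bounds its part over $y\le1$. For $y\ge1$, Harnack's inequality gives $\sqrt v\le|z+i|$, which bounds the rest.
\end{proof}

\begin{lemma}\label{lem_lower}
For every finitely supported sequence $(c_j)$, $\sum_j|c_j|^2\le C\|\sum_jc_j\psi_j\|^2$.
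\end{lemma}
\begin{proof}
The Bergman space of $\Cp$ with measure $y\,d^2z$ has at $z_j$ the reproducing kernel $K_j(z)=\frac4\pi\bigl(i/(z-\bar z_j)\bigr)^3$. The formula
\begin{equation}\label{reproduce}
F(z_j)=\int_{\Cp}F\,\overline{K_j}\,y\,d^2z
\end{equation}
holds for all holomorphic $F$ with $|F|=O\bigl((1+1/y)|z+i|^{-2}\bigr)$. To see this, apply it to $F(\cdot+i\eta)$ and let $\eta\to0$ by dominated convergence. Taking $F=mK_k$ and using~\eqref{Gram}, we obtain
$$
\int_{\Cp}K_k\overline{K_j}\,v\,y\,d^2z=\frac{m(z_j)-\overline{m(z_k)}}{2i}\,K_k(z_j)=\frac1\pi\langle e_j,e_k\rangle .
$$
So $g=\sum_j\bar c_jK_j/\|e_j\|$ satisfies
\begin{equation}\label{Toeplitz}
\int_{\Cp}|g|^2\,v\,y\,d^2z=\frac1\pi\Bigl\|\sum_jc_j\psi_j\Bigr\|^2 .
\end{equation}

Now define
$$
F_j(z)=\frac{m'(z)}{m''(z_j)(z-z_j)}\Bigl(\frac{2iy_j}{z-\bar z_j}\Bigr)^3\frac{2iv_j}{m(z)-\overline{m(z_j)}},
$$
so that $F_j(z_k)=\delta_{jk}$. We have $\vartheta(z)\le C\rho(z,z_j)$: near $z_j$ this follows from the bound $|f_j(\zeta)|\le12|\zeta|$ for the functions in the proof of Lemma~\ref{lem_discs}, and elsewhere from $\vartheta\le1$. Together with (c), this gives
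$$
|F_j|\le C\,\frac{y_j}y\,\tau_j^4\,\frac v{v+v_j}.
$$
In particular,~\eqref{reproduce} applies to $F=\sum_j\bar c_j\|e_j\|F_j$. Since $v/(v+v_j)\le(v/v_j)^{3/4}$,
$$
\Bigl(\frac{y^3}v\Bigr)^{1/2}|F|\le C\sum_j|c_j|\Bigl(\frac y{y_j}\Bigr)^{1/2}\tau_j^4\Bigl(\frac v{v_j}\Bigr)^{1/4}.
$$
By the Cauchy--Schwarz inequality and the first bound in~\eqref{Schur},
$$
\frac{y^3}{v}|F|^2\le C\sum_j|c_j|^2\Bigl(\frac y{y_j}\Bigr)^{1-\varepsilon}\tau_j^4\Bigl(\frac v{v_j}\Bigr)^{1/2}.
$$
The second bound in~\eqref{Schur} then gives $\int|F|^2(y/v)\,d^2z\le C\sum|c_j|^2$. Finally, by~\eqref{reproduce} and~\eqref{Toeplitz},
$$
\sum_j|c_j|^2=\int_{\Cp}F\,\bar g\,y\,d^2z\le C\Bigl(\sum_j|c_j|^2\Bigr)^{1/2}\Bigl\|\sum_jc_j\psi_j\Bigr\| ,
$$
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_Riesz}]
(c)$\Rightarrow$(a). By Lemmas~\ref{lem_upper} and~\ref{lem_lower}, $(\psi_j)$ is a Riesz sequence with constants depending only on $\kappa$. It is complete by Lemma~\ref{lem_spectrum}, because all eigenvalues are simple.

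(c)$\Leftrightarrow$(d). One direction is in Lemma~\ref{lem_discs}. Conversely, under (d), estimate~\eqref{wdensity} and separation give $\vartheta(z)\ge c\rho(z,z_j)$ near $z_j$, with $c$ independent of $j$. This implies (c), since
\begin{equation}\label{limit}
\lim_{z\to z_j}\frac{\vartheta(z)}{\rho(z,z_j)}=\frac{2y_j^2|m''(z_j)|}{v_j}.
\end{equation}

(a)$\Rightarrow$(b). The spectral projection at an eigenvalue maps all eigenvectors into one line. If they are complete, this projection has rank one. So the $z_j$ are distinct by Lemma~\ref{lem_spectrum}, and $(\psi_j)$ is a Riesz basis, which implies (b).

(b)$\Rightarrow$(c). Fix $j$. There is $f\in H$ with $\int f\psi_k\,d\mu=\delta_{jk}$ for all $k$ and $\|f\|\le C$, where $C$ does not depend on $j$. Put
$$
G(z)=\frac{\sqrt{y_jv_j}}{\|f\|\,\bigl(m(z)-\overline{m(z_j)}\bigr)}\int\frac{f\,d\mu}{\omega-z},\qquad
\Theta(z)=\frac{m(z)-m(z_j)}{m(z)-\overline{m(z_j)}} .
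$$
Since $m'=0$ on $Z$, we have $G'(z_k)=0$ for $k\neq j$. By~\eqref{Gram}, $y_j|G'(z_j)|=1/(2\sqrt2\,\|f\|)$.

Write $\preceq$ for the order in which the difference of two kernels is positive semidefinite. From~\eqref{kernel} and the Cauchy--Schwarz inequality,
$$
G(z)\overline{G(\zeta)}\preceq\pi y_j\,\frac{i\,\bigl(1-\Theta(z)\overline{\Theta(\zeta)}\bigr)}{2\pi(z-\bar\zeta)}\preceq\pi y_j\,\frac i{2\pi(z-\bar\zeta)} .
$$
The last fraction is the reproducing kernel of the Hardy space of $\Cp$. Hence $G$ belongs to that space and $\int_\R|G|^2ds\le\pi y_j$. The Poisson extension $\cal P$ of $|G|^2$ therefore satisfies $|G|^2\le{\cal P}$ and ${\cal P}(z_j)\le1$. Following~\cite{Kraus}, consider
$$
\lambda=\rho(\cdot,z_j)\,|G'|\,\exp\bigl((|G|^2-{\cal P})/4\bigr).
$$
Where $\lambda>0$, we have $\Delta\log\lambda=|G'|^2\ge\lambda^2$. Ahlfors' lemma~\cite{Ahlfors} states that such a density satisfies $\lambda\le1/y$. So $W=-\log(y\lambda)$ is nonnegative and $y^2\Delta W\le1-e^{-2W}$. The zeros of $m'$ are simple and $\lambda$ vanishes to at least first order at each of them. Lemma~\ref{lem_comparison} gives $\vartheta\ge y\lambda$. By~\eqref{limit},
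$$
\frac{2y_j^2|m''(z_j)|}{v_j}\ge\frac{e^{-1/4}}{2\sqrt2\,\|f\|},
$$
and (c) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_class}]
By Theorems~\ref{thm_inverse} and~\ref{thm_Riesz}, it only remains to show that $M(Z)<\infty$ for a sequence with the stated properties. Consider the plant of the finite section $Z_n$. By the uniformity in Lemma~\ref{lem_density}, it satisfies (c) with $\kappa$ bounded below independently of $n$. Its Riesz constants are therefore uniform. Since $b^*e_j=-1$ and $v_j\ge y_j$,
$$
M(Z_n)=\|b\|^2\le C\sum_{j\le n}|b^*\psi_j|^2=C\sum_{j\le n}\frac{2y_j^3}{v_j}\le2C\sum_jy_j^2 .
$$
Now let $n\to\infty$.
\end{proof}

\begin{remark}
Separation alone does not give a Riesz basis. Exhaust a separated sequence of density at least $1$ by finite sets $\Gamma_n$, and put $Z=\bigcup_n(n+\varepsilon_n\Gamma_n)$. Translations and dilations preserve $\rho$. If the $\varepsilon_n>0$ are small enough, $Z$ is locally finite and separated, $\sum y_j<\infty$, and $D^+(Z)\ge1$. By Theorem~\ref{thm_inverse}, it is an optimal spectrum.
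\end{remark}

\subsection{Polynomial decay conditions}
We use the Borichev--Tomilov theorem~\cite{BT}. For the generator $L$ of a bounded semigroup on a Hilbert space with no spectrum on $i\R$, it states that $\|(is-L)^{-1}\|=O(|s|^{1/\beta})$ if and only if $\|e^{tL}L^{-1}\|=O(t^{-\beta})$.

\begin{proposition}\label{prop_decay}
For a plant and $\beta>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\|(is-L)^{-1}\|=O(|s|^{1/\beta})$ as $|s|\to\infty$;
\item[(ii)] property $(T_\beta)$ holds;
\item[(iii)] there is $C$ such that, for all $T\ge1$, all mild solutions of~\eqref{var} on $[0,T]$, and all $t\in[0,T]$,
$$
\|X(t)\|_{-1}+\|Y(t)\|_{-1}\le C\,\frac{\|Y(0)\|+\|Y(T)\|}{(1+\min\{t,T-t\})^\beta}.
$$
\end{enumerate}
\end{proposition}
\begin{proof}
For a solution of~\eqref{var}, the function $\tilde Y=e^{-tA}Y$ satisfies $\tilde Y'=e^{-tA}X$ and $\tilde Y''=V(t)\tilde Y$, where $V(t)=e^{-tA}bb^*e^{tA}\ge0$. Hence $(\|Y\|^2)''\ge2\|X\|^2$, and $\|Y\|$ is maximal at an endpoint. Integration of this inequality against a cutoff function, and Taylor's formula for $\tilde Y$, give respectively
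\begin{equation}\label{local}
\int_I\|X\|\,dt\le C\sup_{2I}\|Y\|,\qquad\|X(t)\|\le C\sup_{t'\in[0,T],\ |t'-t|\le1}\|Y(t')\| .
\end{equation}
Here $I$ is any interval whose concentric double $2I$ lies in $[0,T]$. By the Borichev--Tomilov theorem, (i) is equivalent to each of the bounds
\begin{equation}\label{BT}
\|e^{tL}f\|\le C(t+1)^{-\beta}\|f\|_1,\qquad\|e^{tL^*}f\|\le C(t+1)^{-\beta}\|f\|_1 .
\end{equation}
By duality, these are equivalent to the same bounds for $e^{tL^*}$ and $e^{tL}$ as operators from $H$ to $H_{-1}$.

(i)$\Leftrightarrow$(ii). In Problem~\ref{pb_dyn} we have $X(0)=-Qf$ and $Y(T)=-\hat\Lambda$. Let $g=-\overline{\hat\Lambda}$, where the bar denotes complex conjugation of the coordinates. Conjugation changes the sign of $A$, so
$$
X^-(t)=\overline{Qe^{(T-t)L}g},\qquad Y^-(t)=\overline{e^{(T-t)L}g}
$$
solve~\eqref{var}, with $Y^-(T)=-\hat\Lambda$. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,T/4]$ and to $1$ on $[T/2,T]$, such that $|\chi'|\le C/T$ and $|\chi''|\le C/T^2$. Put $E=e^{-tA}(Y-e^{tL}f-\chi Y^-)$. Then
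$$
E''=VE-F,\qquad F=e^{-tA}(\chi''Y^-+2\chi'X^-),
$$
with $E'(0)=0$ and $\|E(T)\|=\|e^{TL}f\|$. By~\eqref{local}, $T\int_0^T\|F\|\,dt\le C\|e^{TL/4}g\|$. For $\eta>0$, the function $\phi=(\|E\|^2+\eta^2)^{1/2}$ satisfies $\phi''\ge-\|F\|$ and $\phi'(0)=0$. So $\phi(t)\le\phi(T)+T\int_0^T\|F\|$. Letting $\eta\to0$, we get
\begin{equation}\label{arcs}
\|Y(t)-e^{tL}f-\chi(t)Y^-(t)\|\le\|e^{TL}f\|+C\|e^{TL/4}g\| .
\end{equation}
Under (i), estimates~\eqref{BT} and~\eqref{arcs} give the bound~\eqref{turnpike} for $Y$. The bound for $X$ follows from~\eqref{local}, and that for the control from $u-\hat u=b^*Y$.

Conversely, assume (ii), take the zero target, and let $T\to\infty$. By~\eqref{arcs} and Lemma~\ref{lem_spectrum}, $Y(t)\to e^{tL}f$. This gives the first bound in~\eqref{BT}.

(i)$\Leftrightarrow$(iii). Applying (iii) to $Y=e^{tL}f$ with $T=2t$ gives (i). Conversely, assume (i), and put $K=\|Y(0)\|+\|Y(T)\|$ and $\tau=\min\{t,T-t\}$. By~\eqref{local} we may suppose that $\tau\ge1$. Let $t_1=t+\tau/4$. By~\eqref{triangular}, for $t'\ge t_1$ and $g\in H$,
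$$
\langle\Phi(t_1),g\rangle=\langle X(t'),e^{(t'-t_1)L}g\rangle+\langle Y(t'),Qe^{(t'-t_1)L}g\rangle .
$$
Average over $t'\in[t+\frac\tau2,t+\frac{3\tau}4]$. The first bound in~\eqref{local}, applied to $(X,Y)$ and to the solution $(-Qe^{tL}g,e^{tL}g)$, gives $\|\Phi(t_1)\|\le CK/\tau$. Therefore
$$
\|\Phi(t')\|_{-1}=\|e^{(t_1-t')L^*}\Phi(t_1)\|_{-1}\le CK\tau^{-1-\beta}\qquad\text{for }t'\le t .
$$
The semigroup $e^{tL}$ is bounded on $H_{-1}$, because $e^{tL^*}$ is bounded on $H_1=D(L^*)$. The formula
$$
Y(t)=e^{\tau L}Y(t-\tau)+\int_{t-\tau}^te^{(t-t')L}\Phi(t')\,dt'
$$
now gives $\|Y(t)\|_{-1}\le CK\tau^{-\beta}$. The same bound holds for $X=\Phi-QY$, since $Q$ is bounded on $H_{-1}$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm_turnpike}}
Condition $(S_\alpha)$ is equivalent to $d(s)\ge c(1+|s|)^{-\alpha}$. Part 2) therefore follows from part 1) and Proposition~\ref{prop_decay}.

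For part 3), write $1/\beta=(1+\theta)\alpha$ with $\theta\in[0,1]$. Let $Z$ consist of the points $\pm2^k+i\eta_k$, $k\ge1$, each repeated $n_k$ times, where
$$
\eta_k=2^{-\alpha k},\qquad n_k=\lceil k^{-2}2^{\theta\alpha k}\rceil .
$$
Since $\sum n_k\eta_k<\infty$, Theorem~\ref{thm_inverse} provides a real plant with optimal spectrum $Z$.

\emph{Upper bound.} The function $W=\sum_j\log(1/\rho(\cdot,z_j))$ is nonnegative and harmonic off $Z$. Lemma~\ref{lem_comparison} gives $w\le W\le\sum_j2yy_j/|z-z_j|^2$. Use Lemma~\ref{lem_h}, distinguishing the cases $h(s)>d(s)/2$ and $h(s)\le d(s)/2$. We obtain
$$
\frac1{h(s)}\le\frac2{d(s)}+C\sum_j\frac{y_j}{|s-z_j|^2}\le C(1+|s|)^{(1+\theta)\alpha}.
$$
So $(T_\beta)$ holds.

\emph{Lower bound.} Let $\zeta=2^k+i\eta_k$. The function $\Theta=(m-m(\zeta))/(m-\overline{m(\zeta)})$ is bounded by $1$ in $\Cp$, is analytic and unimodular on $\R$, and has a zero of order $n_k+1$ at $\zeta$. Its quotient by $((z-\zeta)/(z-\bar\zeta))^{n_k+1}$ is again inner, so the argument of this quotient is nondecreasing on $\R$. The argument of $\Theta$ thus increases by at least $4(n_k+1)\arctan(t/\eta_k)$ over $[2^k-t,2^k+t]$. The increment equals $2\pi$ for some $t\le\eta_k\tan\frac\pi{2(n_k+1)}$, and then $m(2^k+t)=m(2^k-t)$. By Lemma~\ref{lem_h},
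$$
\|(i2^k-L)^{-1}\|\ge\frac{n_k+1}{2\eta_k}\ge\frac{2^{k/\beta}}{2k^2}.
$$
By Proposition~\ref{prop_decay}, $(T_{\beta'})$ fails for every $\beta'>\beta$. $\square$

\section{Application to flexible structures}\label{sec_appl}
A structure that carries two types of waves, such as a Timoshenko beam, has two branches of frequencies, and these may come arbitrarily close to each other. For plants of this kind, Theorem~\ref{thm_Riesz} shows that there is exactly one high-frequency obstruction to a Riesz basis.

\begin{corollary}\label{cor_two}
Let a plant have increasing frequencies $(\omega_k)_{k\in\mathbb Z}$ with $\omega_{k+2}-\omega_k\ge\omega_*>0$, and put $g_k=\omega_{k+1}-\omega_k$. Then $L$ has a Riesz basis of eigenvectors if and only if its eigenvalues are algebraically simple and
\begin{equation}\label{twobranch}
\liminf_{|k|\to\infty}\Bigl(\Bigl|\frac{b_k}{g_k}-1\Bigr|+\Bigl|\frac{b_{k+1}}{g_k}-1\Bigr|\Bigr)>0 .
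\end{equation}
\end{corollary}
\begin{proof}
An interval $|\omega-s|<\omega_*/2$ contains at most two frequencies. By dominated convergence,
\begin{equation}\label{tail}
\sum_{|\omega_k-s|\ge\omega_*/2}\frac{b_k^2}{(\omega_k-s)^2}\to0\quad\text{as }|s|\to\infty .
\end{equation}
Suppose that~\eqref{twobranch} fails. Along a subsequence, $g_k\to0$ and
$$
m'\Bigl(\frac{\omega_k+\omega_{k+1}}2+g_k\zeta\Bigr)\to1+\frac1{(\zeta-\frac12)^2}+\frac1{(\zeta+\frac12)^2}=\frac{(\zeta^2+\frac34)^2}{(\zeta^2-\frac14)^2}
$$
locally uniformly in $\Cp$. The limit has a double zero. By Hurwitz's theorem, $Z$ is not separated.

Conversely, suppose that the eigenvalues are simple and that (c) fails. Then $y_j^2|m''(z_j)|/v_j\to0$ along a subsequence with $|s_j|\to\infty$. Consider the measures $\pi_{z_j}$ of Section~\ref{sec_resolvent} for $n=m$. By~\eqref{tail}, up to a vanishing mass they consist of three atoms: one at $1$, and two coming from nearby frequencies, where a missing frequency is counted as an atom of weight zero. Pass to a subsequence along which their positions and weights converge. By~\eqref{moments}, the limit measure has vanishing first and second moments.

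Let $\xi^3+a_2\xi^2+a_1\xi+a_0$ have the three limit positions as its roots. Integrating its products with $\xi^{-1}$ and $\xi^{-2}$ gives $a_1=a_2=0$. So the positions are the cube roots of unity, and the weights are equal. This means that, for two consecutive frequencies $\omega_l$, $l=k,k+1$,
$$
\frac{\omega_l-s_j}{y_j}\to\mp\frac1{\sqrt3},\qquad\frac{b_l}{|\omega_l-z_j|}\to1 .
$$
Hence $g_k$, $b_k$ and $b_{k+1}$ are all asymptotic to $2y_j/\sqrt3$, and~\eqref{twobranch} fails.
\end{proof}

Suppose next that the frequencies have a uniform gap, as in~\cite{ZT}. By~\eqref{tail} and Hurwitz's theorem, $Z$ consists, apart from finitely many terms, of one point $\omega_k+ib_k(1+o(1))$ for each large $|k|$. The sums $\sum_j(1-\rho(z,z_j)^2)=\sum_j4yy_j/|z-\bar z_j|^2$ are then bounded in $z$, so $D^+(Z)=0$. By Theorem~\ref{thm_turnpike}, $(T_\beta)$ holds if and only if $\inf_k b_k(1+|\omega_k|)^{1/\beta}>0$. The rotating Euler--Bernoulli beam of~\cite[Section~4]{ZT} has $|\omega_k|\asymp k^2$ and $b_k\asymp1/|k|$. It therefore satisfies~\eqref{turnpike} exactly for $\beta\le2$. The estimate of~\cite{ZT} for this model has $\beta<\frac12$, in a weaker norm and for a different class of initial states.

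\section{Conclusion}
For undamped oscillators with one bounded input and energy cost, the optimal spectrum is a complete invariant. Its hyperbolic geometry decides the Riesz basis property, and its distance to the imaginary axis decides whether a polynomial turnpike holds. Clustering of eigenvalues can lower the turnpike exponent, but by a factor of at most two.

The basis criterion concerns the stable eigenvectors of $\cal A$. We have not characterized bases of $H\times H$ that mix stable and unstable eigenvectors, such as the one in~\cite{ZT}. The initial states in~\eqref{turnpike} are described through $Q$, and we do not give a modal description of them. Our arguments also depend on the input being scalar. With several inputs, $m$ becomes matrix valued and the eigenvalues are the zeros of $\det m'$. We do not know whether a quadratic resolvent bound such as~\eqref{resolvent} holds in that case.

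\end{document}
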